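# When Is a Reduced Model a Projection? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for reducing a linear dynamical system apply an oblique projection to its state. Vandendorpe and Van Dooren asked which reduced models arise in this way. For a system of order $n$ with $m$ inputs and $p$ outputs, they conjectured that every minimal model of order $k$ does, provided $n-k\ge (m+p)/2$. We show that the exact threshold is $n-k\ge m+p-1$. It holds over the complex numbers, and over the reals apart from one single-input, single-output case. No assumption is made on poles, zeros or genericity. The proof uses a classical fact that also underlies the concept-removal method SPLINCE: a projection can erase one subspace and fix another exactly when the two intersect trivially. Below the threshold, we determine the dimensions in which a generic pair of systems is related by a projection, and we prove that testing a given pair is NP-hard.

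## 1 Introduction

Large linear systems $\dot x=Ax+Bu$, $y=Cx$ are routinely replaced by smaller ones for simulation and control (Antoulas, 2005). The standard techniques include balanced truncation, modal truncation and rational interpolation (Beattie and Gugercin, 2014). Each chooses two $n\times k$ matrices $V,Z$ and sets

$$
\hat A=Z^{T}AV,\qquad \hat B=Z^{T}B,\qquad \hat C=CV,\qquad Z^{T}V=I_k. \tag{1}
$$

A reduced model can also be fitted to data or optimized directly. It is therefore natural to ask whether anything is lost by insisting on the form (1).

Vandendorpe and Van Dooren (2004) posed this question in *Unsolved Problems in Mathematical Systems and Control Theory*. A projection of rank $k$ has $2k(n-k)$ parameters, and a transfer function of degree $k$ has $k(m+p)$. In line with this count, they conjectured that every minimal reduced model is a projection when $n-k\ge(m+p)/2$. This is known for one input and one output. For general $m$ and $p$, we know of no earlier bound on $n-k$, depending only on $m$ and $p$, that covers all pairs of systems.

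In this paper we find the best such bound, which is $m+p-1$. Our formulation has a counterpart in linear concept removal. Holstege, Ravfogel and Wouters (2025) specify an oblique projection by a *kernel constraint*, which erases one subspace, and a *range constraint*, which preserves another. We treat the residual of the reduced model as the subspace to erase and its state space as the subspace to preserve. Both depend on the unknown $V$, so we build them together, one dimension at a time, and keep their intersection trivial.

Two further results describe what happens below the threshold. The parameter count can fail even for generic systems, because of an integrality condition. Moreover, at $n-k=(m+p)/2$, where the conjecture predicts that a projection always exists, deciding whether one exists is NP-hard.

## 2 Related work

**Single-input, single-output systems**: Gallivan, Vandendorpe and Van Dooren (2003) proved that every scalar transfer function of smaller degree can be obtained by projection. Their construction interpolates at the zeros of the error. The step in our Lemma 3 is a multivariable form of that construction. We claim no novelty for $m=p=1$.

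**Multivariable systems**: Halevi (2004) studied the problem through the Kronecker form of a matrix pencil. Genin and Vandendorpe (2007) gave necessary and sufficient conditions when $n-k=1$ and the systems share no pole. They also treated the generic case by pencil methods. Our main result, Theorem 1, requires none of these restrictions. Theorem 2 concerns the generic case. We have not been able to compare it in detail with these two papers and claim no priority for it.

**Projections with kernel and range constraints**: oblique projectors are classical (Afriat, 1957). LEACE (Belrose et al., 2023) uses them to erase a subspace of a learned representation. SPLINCE (Holstege et al., 2025) uses the remaining freedom to preserve a second subspace exactly. In that work both subspaces are given by the data, and their trivial intersection is a hypothesis. Here we must construct subspaces that satisfy it. For this we also use controlled invariant subspaces, in the sense of geometric control theory (Wonham, 1985).

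## 3 Theory

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We consider a system $\Sigma=(A,B,C)$ of order $n$ and a system $\hat\Sigma=(\hat A,\hat B,\hat C)$ of order $k$ over $\mathbb F$. Both have $m$ inputs and $p$ outputs. Throughout, $1\le k<n$ and $1\le m,p\le n$, and we write

$$r=n-k.$$

The pair is *admissible* if both systems are minimal (controllable and observable), $\operatorname{rank}B=m$ and $\operatorname{rank}C=p$. It is *projectable* if (1) has a solution $V,Z\in\mathbb F^{n\times k}$. This property depends only on the two transfer functions.

The rank assumptions lose no generality. Equation (1) forces $\ker B\subseteq\ker\hat B$ and $\operatorname{colsp}\hat C\subseteq\operatorname{colsp}C$. When these inclusions hold, redundant inputs and outputs can be deleted from both systems.

Define the residual of $V$ by

$$R(V)=[\,AV-V\hat A,\ \ B-V\hat B\,].$$

If (1) holds, the projection $P=VZ^T$ satisfies

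$$PR(V)=0,\qquad PV=V.$$

These are the kernel and range constraints of SPLINCE, with $R(V)$ and $V$ in place of the two covariance matrices. They have the same feasibility condition.

**Lemma 1.** *A pair is projectable if and only if there is a matrix $V$ of rank $k$ with $CV=\hat C$ and $\operatorname{colsp}R(V)\cap\operatorname{colsp}V=\{0\}$.*

*Proof.* Given $CV=\hat C$, the rest of (1) is equivalent to $Z^TV=I$ and $Z^TR(V)=0$. A linear map $Z^T$ with these values exists exactly when $V\alpha=R(V)\beta$ implies $\alpha=0$. ∎

### 3.1 Projecting onto an arbitrary reduced model

The residual has $k+m$ columns, but the kernel of $P$ has dimension only $r$. The following theorem, our main contribution, gives the dimension that is always enough. It does not depend on $k$.

**Theorem 1 (Sharp threshold).** *Fix $n,k,m,p$. Every admissible complex pair with these dimensions is projectable if and only if*

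$$n-k\ \ge\ m+p-1. \tag{2}$$

*The same holds for real pairs and real projections, with one exception: if $m=p=n-k=1$ and $k$ is odd, some admissible real pairs are not projectable over $\mathbb R$.*

The proof is given in Appendix A.1. Necessity is a short rank argument, and most of the work goes into sufficiency. Informally, $m$ dimensions of the kernel absorb the inputs. We first enlarge the range using points at which the whole error matrix vanishes, which costs no further kernel dimensions. When no such point remains, $p-1$ more kernel dimensions provide a continuum of directions from which to complete the range. Errors of rank one need a separate argument.

Over $\mathbb C$, the conjectured bound is therefore correct for all $k$ exactly when $m+p\le3$. The practical message of the conjecture does hold. In the range covered by Theorem 1, any optimal minimal model of order $k$ is a projection, whatever the criterion of optimality.

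### 3.2 Generic pairs below the threshold

The pairs that force (2) are special, so one may hope that the parameter count is right for almost all pairs. A property holds *generically* if it holds outside a proper algebraic subset.

**Theorem 2 (Generic threshold).** *Let $\mathbb F=\mathbb C$ and assume, after transposing if necessary, that $p\le m$. A generic pair is projectable if either $r\ge m$, or*

$$p<r<m\quad\text{and}\quad\Big\lceil \frac{k}{r-p}\Big\rceil\le\Big\lfloor\frac{k}{m-r}\Big\rfloor. \tag{3}$$

*In every other case a generic pair is not projectable.*

The proof is given in Appendix A.2. Without the rounding, the inequality in (3) is exactly $r\ge(m+p)/2$.

### 3.3 Can a given pair be tested?

Below (2), the answer depends on the pair. Unless $\mathrm P=\mathrm{NP}$, no necessary and sufficient condition can be checked in polynomial time.

**Theorem 3 (Hardness).** *Over either field, it is NP-hard to decide whether an admissible pair with rational entries is projectable. This holds even when $m=p=k=n-k$.*

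The proof is given in Appendix A.3.

## 4 Examples

**A small obstruction**: take $(n,k,m,p)=(3,1,2,2)$, so that $r=(m+p)/2$. Let $A$ be the cyclic shift, and let

$$B=[e_1,e_2],\quad C=[e_1,e_3]^T,\quad \hat A=1,\quad \hat B=(2,0),\quad \hat C=(1,0)^T.$$

The input and output equations force $V=(1,*,0)^T$ and $Z=(2,0,*)^T$. Hence $Z^TV=2$, and there is no projection. By Theorem 1, removing three states always suffices when $m=p=2$.

**A generic obstruction**: take $(n,k,m,p)=(6,3,5,1)$. Again $r=(m+p)/2$, but (3) reads $2\le1$. Almost no pair with these dimensions is projectable, although projections and reduced transfer functions both have 18 parameters.

## 5 Discussion and Limitations

Theorem 1 is an existence result. It gives no bound on $\|VZ^T\|$, which is large when the erased and preserved subspaces are close. For fixed $V$, minimizing the distortion is a least-squares problem of the kind solved by SPLINCE. We do not address the minimization over $V$.

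Theorem 2 is stated over $\mathbb C$. Its negative part carries over to $\mathbb R$, but its positive part may require complex projections. In Theorem 3 the numbers of inputs and outputs grow with the instance, so the complexity for fixed $m$ and $p$ remains open. Vandendorpe and Van Dooren also proposed a criterion for individual pairs in terms of the zero structure of the error, which we do not examine.

## 6 Conclusion

We determined how many states must be removed before every minimal reduced model is a projection of the full model. The answer is $m+p-1$, with one real exception. The proof writes the projection equations as a kernel constraint and a range constraint, and grows the two subspaces while keeping their intersection trivial.

## A Proofs of theorems

We write $\mathcal P_d$ for the polynomials in $s$ of degree at most $d$. We use the following standard facts.

- **Minimality** (Antoulas, 2005). A system is minimal if and only if $C$ annihilates no right eigenvector of $A$ and $B$ annihilates no left eigenvector. Minimality is equivalent to having least order among all realizations of the transfer function. Any two minimal realizations are similar.
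- **Kronecker form** (Gantmacher, 1959). Let $L_\varepsilon(s)$, $\varepsilon\ge0$, be the $\varepsilon\times(\varepsilon+1)$ pencil with rows $se_i^T-e_{i+1}^T$. Its kernel is spanned by $(1,s,\dots,s^\varepsilon)^T$. Suppose a pencil has full row rank at every $s\in\mathbb C$, and so does its leading coefficient. Then it is equivalent over $\mathbb F$ to a direct sum of such blocks. A generic complex pencil with more columns than rows has this form, with block sizes differing by at most one (Demmel and Edelman, 1995).
- **Bézout matrix** (Lancaster and Tismenetsky, 1985). If $f,g$ are coprime and $D=\max(\deg f,\deg g)$, the $D\times D$ coefficient matrix of $(f(s)g(\lambda)-g(s)f(\lambda))/(\lambda-s)$ is nonsingular.

A nonzero complex polynomial cannot vanish at all real points, so generic choices can be made real.

### A.1 Proof of Theorem 1

Replacing each system by its transpose, $(A^T,C^T,B^T)$, exchanges $m$ with $p$ and $V$ with $Z$. It preserves admissibility and projectability. So does the common output feedback

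$$(A,\hat A)\mapsto(A+BKC,\ \hat A+\hat BK\hat C),$$

which leaves the solutions of (1) unchanged. We first use feedback to separate the poles.

**Lemma 2.** *For some $K\in\mathbb F^{m\times p}$, the matrices $A+BKC$ and $\hat A+\hat BK\hat C$ have no common eigenvalue.*

*Proof.* We show that $\varphi(s,K)=\det(sI-A-BKC)$ is irreducible in $\mathbb C[s,K]$. Suppose $\varphi=fg$. For indeterminate vectors $u,v$, the polynomial $\varphi(s,K+tuv^T)$ has degree at most one in $t$. Thus one factor, say $f$, is constant along all rank-one directions, and so depends only on $s$.

If $f$ has a root $\lambda$, then $\lambda$ is an eigenvalue of $A+BKC$ for every $K$. Minimal systems have no such fixed modes (Wang and Davison, 1973). Indeed, apply row and column operations that bring $\lambda I-A$ to $\operatorname{diag}(I,0_h)$. By minimality, the last $h$ rows of the transformed $B$ are independent, as are the last $h$ columns of the transformed $C$. Choose $K$ so that the lower right block of $BKC$ is $I_h$. Up to a nonzero constant, $\varphi(\lambda,tK)=(-t)^h+O(t^{h+1})$, which is not identically zero. Hence $f$ is constant.

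By Gauss's lemma, $\varphi$ is irreducible over $\mathbb C(K)$. Its degree in $s$ is $n>k$, so it is coprime to $\det(sI-\hat A-\hat BK\hat C)$. Their resultant in $s$ is therefore a nonzero polynomial in $K$. ∎

For the proof of sufficiency, we assume from now on that $A$ and $\hat A$ have disjoint spectra. The error system

$$A_e=\begin{pmatrix}A&0\\0&\hat A\end{pmatrix},\qquad B_e=\begin{pmatrix}B\\ \hat B\end{pmatrix},\qquad C_e=(C,\,-\hat C)$$

is then minimal, by the eigenvector test. Let $E(s)=C_e(sI-A_e)^{-1}B_e$, which is nonzero. Let $\mathcal N=\ker C_e$, which has codimension $p$. Let $\pi$ and $\hat\pi$ be the coordinate maps from $\mathbb F^{n}\oplus\mathbb F^k$ to $\mathbb F^n$ and $\mathbb F^k$.

A *partial solution* is a pair of subspaces $(\mathcal U,\mathcal S)$ of $\mathbb F^{n+k}$ such that

$$\mathcal U\subseteq\mathcal N,\qquad \mathcal U+A_e\mathcal U+\operatorname{colsp}B_e\subseteq\mathcal S, \tag{4}$$

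$\hat\pi$ is injective on $\mathcal U$, and $\pi$ is injective on $\mathcal S$. Its *excess* is $\dim\mathcal S-\dim\mathcal U$. For example, $(0,\operatorname{colsp}B_e)$ is a partial solution of excess $m$.

*A partial solution with $\dim\mathcal U=k$ makes the pair projectable.* In that case $\mathcal U=\operatorname{colsp}\binom{V}{I}$ for some $V$ with $CV=\hat C$. By (4), $\mathcal S$ contains the columns of $\binom{R(V)}{0}$. If $V\alpha=R(V)\beta$, then $\binom{0}{\alpha}\in\mathcal S\cap\ker\pi$, so $\alpha=0$. Lemma 1 now applies.

After complexifying if necessary, define

$$\mathcal N_\lambda=(\lambda I-A_e)\mathcal N\quad(\lambda\in\mathbb C),\qquad \mathcal N_\infty=\mathcal N,\qquad c_{\mathcal S}(\lambda)=\operatorname{codim}(\mathcal S+\mathcal N_\lambda).$$

By observability, $\lambda I-A_e$ is injective on $\mathcal N$. Thus $c_{\mathcal S}(\lambda)\le p$, with equality exactly when $\mathcal S\subseteq\mathcal N_\lambda$. In that case we call $\lambda$ a *blocking point* of $\mathcal S$. A finite blocking point is not an eigenvalue of $A_e$, because $\operatorname{colsp}B_e\subseteq\operatorname{colsp}(\lambda I-A_e)$ and the error system is controllable.

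If $\lambda$ is not an eigenvalue, then $C_e(\lambda I-A_e)^{-1}$ is surjective with kernel $\mathcal N_\lambda$. Hence

$$c_{\mathcal S}(\lambda)\le p-\operatorname{rank}E(\lambda). \tag{5}$$

**Lemma 3 (Using up the blocking points).** *Assume $r\ge m$, and $r\ge m+1$ if $\mathbb F=\mathbb R$. Then either the pair is projectable, or there is a partial solution of excess $m$ with no blocking point.*

*Proof.* Start from $(0,\operatorname{colsp}B_e)$. Suppose the current partial solution has excess $m$, has $j=\dim\mathcal U<k$, and has a blocking point $\lambda$. We show how to increase $j$.

For $w\in\mathcal S$, put

$$x=x'=(\lambda I-A_e)^{-1}w\quad\text{if }\lambda\ne\infty,\qquad x=w,\ \ x'=A_ew\quad\text{if }\lambda=\infty.$$

Adding $x$ to $\mathcal U$ and $x'$ to $\mathcal S$ preserves (4). We make two observations.

(i) *If $\dim\mathcal U<k$, then $\hat\pi x\notin\hat\pi\mathcal U$ for some $w$.* Otherwise an invertible map sends $\hat\pi\mathcal S$ into its subspace $\hat\pi\mathcal U$, so the two are equal. By (4), $\hat\pi\mathcal U$ is then a proper $\hat A$-invariant subspace containing $\operatorname{colsp}\hat B$. This contradicts controllability.

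(ii) *If $\dim\mathcal S<n$, then $\pi x'\notin\pi\mathcal S$ for some $w$.* Otherwise $\pi\mathcal S$ is invariant under $(\lambda I-A)^{-1}$ or under $A$. In both cases it is a proper $A$-invariant subspace containing $\operatorname{colsp}B$, again a contradiction.

Here $\dim\mathcal S=j+m<n$. A generic $w$ therefore satisfies both conclusions and gives a larger partial solution of excess $m$. This covers $\mathbb F=\mathbb C$, and also $\mathbb F=\mathbb R$ when $\lambda$ is real or infinite.

Now let $\mathbb F=\mathbb R$ and let $\lambda$ be nonreal. Then $\bar\lambda$ is also a blocking point, and $\dim\mathcal S\le n-2$. For $w_1,w_2\in\mathcal S_{\mathbb C}$, put

$$x_1=(\lambda I-A_e)^{-1}w_1,\qquad x_2=(\bar\lambda I-A_e)^{-1}w_2.$$

Take one complex step with $x_1$, obtaining $(\mathcal U',\mathcal S')$. The resolvent identity gives

$$(\bar\lambda I-A_e)^{-1}\mathcal S'\subseteq(\bar\lambda I-A_e)^{-1}\mathcal S_{\mathbb C}+\mathbb Cx_1\subseteq\mathcal N_{\mathbb C}.$$

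So (i) and (ii) apply to $(\mathcal U',\mathcal S')$ at $\bar\lambda$. Since $x_1\in\mathcal U'$, their witnesses can be taken in $\mathcal S_{\mathbb C}$. Hence, for generic $(w_1,w_2)$:

- $\pi x_1,\pi x_2$ are independent modulo $\pi\mathcal S_{\mathbb C}$;
- $\hat\pi x_1,\hat\pi x_2$ have rank $\min(2,k-j)$ modulo $\hat\pi\mathcal U_{\mathbb C}$.

The pairs $(w,\bar w)$ are Zariski dense in $\mathcal S_{\mathbb C}^2$, so we may take $x_2=\bar x_1$. Add $\operatorname{Re}x_1$ and $\operatorname{Im}x_1$ to $\mathcal S$. If $j\le k-2$, add both to $\mathcal U$, which keeps the excess equal to $m$. If $j=k-1$, add one whose image under $\hat\pi$ is outside $\hat\pi\mathcal U$. This gives a partial solution with $\dim\mathcal U=k$. ∎

We note for later use that $r\ge m+1$ was needed only for a nonreal blocking point at $j=k-1$.

**Lemma 4 (Completion).** *Let $(\mathcal U,\mathcal S)$ be a partial solution of excess at most $r$. Let $x(\lambda,\theta)$ be a polynomial map over $\mathbb F$, with values in $\mathcal N$, such that $(\lambda I-A_e)x(\lambda,\theta)\in\mathcal S$. Suppose that the span $\mathcal R$ of its values satisfies $\hat\pi\mathcal R=\mathbb F^k$ and $\pi(\mathcal R+\mathcal S)=\mathbb F^n$. Then the pair is projectable.*

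*Proof.* If $\dim\mathcal U<k$, then $\dim\mathcal S<n$. Each of the conditions $\hat\pi x\notin\hat\pi\mathcal U$ and $\pi x\notin\pi\mathcal S$ holds for some $(\lambda,\theta)$, so both hold generically. Add such an $x$ to both $\mathcal U$ and $\mathcal S$. This preserves (4), injectivity, the excess and the hypotheses of the lemma. Repeat until $\dim\mathcal U=k$. ∎

**Lemma 5 (Enlarging the kernel).** *Assume $r\ge m+p-1$. Suppose that $p=1$, or that $E$ has rank at least two over $\mathbb F(s)$. If some partial solution of excess $m$ has no blocking point, then the pair is projectable.*

*Proof.* Let $q=p-1$, so that $c_{\mathcal S}\le q$ everywhere. We claim that for generic $G\in\mathbb F^{(n+k)\times q}$, the space $\mathcal S'=\mathcal S+\operatorname{colsp}G$ has $c_{\mathcal S'}\equiv0$.

This is immediate if $q=0$. Otherwise, (5) gives $c_{\mathcal S}\le q-1$ outside a finite set. Consider the algebraic set of all $(\lambda,G)\in\mathbb P^1(\mathbb C)\times\mathbb C^{(n+k)\times q}$ with $c_{\mathcal S'}(\lambda)>0$. Its fibre over $\lambda$ consists of those $G$ whose columns fail to span a quotient of dimension $c_{\mathcal S}(\lambda)$. This fibre is empty or has codimension $q-c_{\mathcal S}(\lambda)+1$. The codimension is at least one for all $\lambda$, and at least two for all but finitely many. The set therefore has dimension less than $(n+k)q$, which proves the claim.

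Since $\dim\mathcal S+q\le k+m+p-1\le n$, a generic $G$ also makes $\pi$ injective on $\mathcal S'$. Then $(\mathcal U,\mathcal S')$ is a partial solution of excess at most $r$.

The pencil $\lambda I-A_e:\mathcal N\to\mathbb F^{n+k}/\mathcal S'$ is surjective at every point, including infinity. It is thus a direct sum of blocks $L_{\varepsilon_i}$. In the corresponding basis of $\mathcal N$, let $x(\lambda,\theta)$ have blocks $\theta_i(1,\lambda,\dots,\lambda^{\varepsilon_i})^T$. Then $(\lambda I-A_e)x\in\mathcal S'$, and the values of $x$ span $\mathcal N$.

Finally, $\hat\pi\mathcal N=\mathbb F^k$ because $C$ is surjective, and $\mathcal N+\mathcal S'=\mathbb F^{n+k}$ because $c_{\mathcal S'}(\infty)=0$. Lemma 4 applies. ∎

It remains to treat errors of rank one. Let $a,\hat a$ be the characteristic polynomials of $A,\hat A$, and let $\chi=a\hat a$. If $E$ has rank one, the polynomial matrix $\chi E$ factors as $yu^T$, with $y\in\mathbb F[s]^p$ and $u\in\mathbb F[s]^m$. Since $E$ is strictly proper, $\deg y+\deg u\le n+k-1$.

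Any such factorization gives a *polynomial model* of the error system:

- the state space is $\mathbb F[s]/(\chi)$, and the state matrix is multiplication by $s$;
- the input columns are $u_1,\dots,u_m$;
- the output of $f$ is the coefficient of $s^{-1}$ in the expansion of $yf/\chi$ at infinity.

This system has the Markov parameters of $E$ and has order $n+k$. It is therefore similar to the error system, and we identify the two. Then $\ker\pi=\ker\hat a(A_e)$ consists of the multiples of $a$, and $\ker\hat\pi$ consists of the multiples of $\hat a$. In particular, $\pi$ is bijective on $\mathcal P_{n-1}$ and $\hat\pi$ is bijective on $\mathcal P_{k-1}$.

**Lemma 6 (Errors of rank one).** *Let $\chi E=yu^T$. Let $D\ge k$ be an integer with $\deg u\le D$ and $\deg y\le n+k-1-D$. If $D<n$ or $r\ge m+1$, then the pair is projectable.*

*Proof.* In the polynomial model, $\operatorname{colsp}B_e\subseteq\mathcal P_D$. Also $\mathcal P_{D-1}\subseteq\mathcal N$, since $\deg(yf)\le n+k-2$ for $f\in\mathcal P_{D-1}$. If $D<n$, then $(\mathcal P_{k-1},\mathcal P_D)$ is a partial solution with $\dim\mathcal U=k$.

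Suppose $D\ge n$ and $r\ge m+1$. Put $f=u_1$, which is nonzero. A generic $g\in\mathcal P_D$ has degree $D$ and is coprime to $f$. It also satisfies $\pi g\notin\operatorname{colsp}B$, because $\pi\mathcal P_D=\mathbb F^n$ and $m<n$. Then $(0,\operatorname{colsp}B_e+\mathbb Fg)$ is a partial solution of excess $m+1$. Define

$$x(\lambda)=\frac{f(s)g(\lambda)-g(s)f(\lambda)}{\lambda-s}\in\mathcal P_{D-1}.$$

We have $(\lambda I-A_e)x(\lambda)\in\operatorname{span}(f,g)$. The Bézout matrix is nonsingular, so these vectors span $\mathcal P_{D-1}$. Both $\pi$ and $\hat\pi$ are surjective on that space, and Lemma 4 applies. ∎

**Sufficiency.** Assume $r\ge m+p-1$. Up to transposition there are four cases.

*Case 1: $m,p\ge2$.* Here $r>\max(m,p)$. If $E$ has rank at least two, apply Lemmas 3 and 5. Otherwise $\chi E=yu^T$ with $\deg y+\deg u\le2n-2$. After transposing if necessary, $\deg y\le n-1$. Apply Lemma 6 with $D=n+k-1-\deg y$.

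*Case 2: $p=1$, and either $\mathbb F=\mathbb C$ or $r>m$.* Apply Lemmas 3 and 5.

*Case 3: $\mathbb F=\mathbb R$, $p=1$ and $r=m\ge2$.* Write $\chi E=\tau u_0^T$, where $\tau$ is the greatest common divisor of the entries. Put $t=n+k-1-\deg u_0$, so that $t\ge\deg\tau$.

If $t\ge k$, apply Lemma 6 to the transposed pair, which has one input, with $y=u_0$, $u=\tau$ and $D=t$.

If $t<k$, use the polynomial model with $y=1$, and represent states by elements of $\mathcal P_{n+k-1}$. Say that $w$ vanishes at infinity to order $n+k-1-\deg w$. Then $\mathcal N=\mathcal P_{n+k-2}$, and $\mathcal N_\lambda$ consists of the polynomials that vanish at $\lambda$. The blocking points of $\mathcal S$ are thus the common zeros of its elements. For $\mathcal S=\operatorname{colsp}B_e$ there are exactly $t$ of them, counted with multiplicity.

Run the construction of Lemma 3. At each step, choose the generic $w$ so that it also has the least possible order of vanishing at $\lambda$. Each added vector $w/(\lambda-s)$ or $sw$ lowers the number of common zeros by one, and a conjugate pair lowers it by two. When $\dim\mathcal U=j$, there remain $t-j$ common zeros. Since $t<k$, no step is taken at $j=k-1$, so the hypothesis $r\ge m+1$ is not needed. Lemma 5 finishes this case.

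*Case 4: $\mathbb F=\mathbb R$, $m=p=r=1$ and $k$ even.* The real polynomial $\chi E$ has degree at most $2k$. It is a product of at most $k$ real factors of degree at most two. Since $k$ is even, these can be grouped to give $\chi E=yu$ with $\deg y,\deg u\le k$. Apply Lemma 6 with $D=k$.

**Necessity.** Let $\gamma=\max(1,m+p-n)$. Then $\gamma\le\min(m,p)$ and $m+p-\gamma\le n$. Let $A$ and $\hat A$ be the cyclic shifts of orders $n$ and $k$. Set

$$B=[e_1,\dots,e_m],\quad C=[e_1,\dots,e_\gamma,e_{m+1},\dots,e_{m+p-\gamma}]^T,\quad \hat B=2e_1e_1^T,\quad \hat C=e_1e_1^T.$$

The pair is admissible, since $e_1$ is a cyclic vector for a cyclic shift and for its transpose.

Suppose (1) holds, and let $Q=I-VZ^T$, which has rank $r$. The $p\times m$ matrix

$$CQB=CB-\hat C\hat B=\operatorname{diag}(-1,I_{\gamma-1},0)$$

has rank $\gamma$. If $\eta^TCQ=0$, then $\eta^TCQB=0$, so $\eta_1=0$ and $\eta^T\hat C=0$. It follows that $\eta^TC=\eta^TCQ+\eta^T\hat CZ^T=0$, and so $\eta=0$. Thus $\operatorname{rank}CQ=p$. In the same way, $\operatorname{rank}QB=m$.

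The Frobenius rank inequality gives

$$m+p=\operatorname{rank}CQ+\operatorname{rank}QB\le\operatorname{rank}Q+\operatorname{rank}CQB=r+\gamma.$$

Hence $r\ge\min(m+p-1,n)$. Since $r<n$, this is (2).

**The real exception.** Let $m=p=r=1$ and let $k$ be odd. Take $E=(s^2+1)^k/\chi$, where $\chi$ is monic with $2k+1$ distinct real roots. Split its partial fraction expansion into a difference of two transfer functions, of degrees $k+1$ and $k$. Their minimal realizations form an admissible real pair.

Suppose that a real projection exists. In a basis adapted to its range and kernel,

$$A=\begin{pmatrix}\hat A&a_{12}\\a_{21}&a_{22}\end{pmatrix},\qquad B=\begin{pmatrix}\hat B\\ b_2\end{pmatrix},\qquad C=(\hat C,\,c_2).$$

The Schur complement formula gives

$$\chi E=\big[\hat a\,(c_2+\hat C(sI-\hat A)^{-1}a_{12})\big]\,\big[\hat a\,(b_2+a_{21}(sI-\hat A)^{-1}\hat B)\big].$$

Both factors are real polynomials of degree at most $k$, hence of degree exactly $k$. Since $k$ is odd, they have real roots. But $(s^2+1)^k$ has none. This completes the proof of Theorem 1. ∎

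### A.2 Proof of Theorem 2

The group $GL_n(\mathbb C)$ acts transitively on the pairs $(V,Z)$ with $Z^TV=I$, so these form a smooth irreducible variety. The projectable pairs are the image of the polynomial map

$$\Phi(\Sigma,V,Z)=\big(\Sigma,\ (Z^TAV,\,Z^TB,\,CV)\big).$$

By Chevalley's theorem, this image either contains a dense Zariski-open set or lies in a proper algebraic subset. The first alternative holds exactly when $d\Phi$ is surjective at some point, or equivalently at a generic point. By transitivity we may fix $V=Z=\binom{I}{0}$.

The differential is surjective exactly when the following linear map is:

$$(\delta V,\delta Z)\mapsto\big(\delta Z^TV+Z^T\delta V,\ \ \delta Z^TAV+Z^TA\,\delta V,\ \ \delta Z^TB,\ \ C\,\delta V\big).$$

For $B,C$ of full rank, the last two components are jointly surjective. Their kernel is given by $\delta Z^T=XN$ and $\delta V=MY$. Here the rows of $N$ are a basis of the left kernel of $B$, and the columns of $M$ are a basis of $\ker C$. Put

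$$\Gamma(s)=N(sI-A)V,\qquad \Delta(s)=Z^T(sI-A)M.$$

These pencils have sizes $(n-m)\times k$ and $k\times(n-p)$. We must decide whether

$$(X,Y)\mapsto X\Gamma(s)+\Delta(s)Y \tag{6}$$

maps onto the space of $k\times k$ pencils.

**The case $r\ge m$.** Deleting inputs and outputs preserves a solution of (1), so it suffices to treat $m=p=r$. Let $J$ be the nilpotent shift on $\mathbb C^k$, with $Je_i=e_{i+1}$ for $i<k$. Take

$$A=\begin{pmatrix}J&0\\-e_1e_k^T&0\end{pmatrix},\qquad B=\begin{pmatrix}e_1e_1^T\\ I_r\end{pmatrix},\qquad C=(0,\,I_r).$$

With $N=(I,-e_1e_1^T)$ and $M=\binom{I}{0}$, we get $\Delta=sI-J$ and $\Gamma=sI-J'$, where $J'=J+e_1e_k^T$ is the cyclic shift. The spectra of $J$ and $J'$ are disjoint, so $X\mapsto XJ'-JX$ is bijective. Hence (6) is surjective.

**The case $r<m$.** As $A,N,M$ vary, the coefficients of $\Gamma$ fill a dense set, and so do those of $\Delta$. For generic $\Sigma$, each pencil therefore has its generic Kronecker form. Strict equivalence of either pencil does not affect the surjectivity of (6).

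We may thus take $\Gamma$ to be a direct sum of $m-r$ blocks $L_\alpha$. These have $k$ columns in total, so the least value of $\alpha+1$ is $\lfloor k/(m-r)\rfloor$. The map (6) splits along these column blocks.

Consider one block. Multiplication by $(1,s,\dots,s^\alpha)^T$ maps the $k\times(\alpha+1)$ pencils onto $\mathcal P_{\alpha+1}^k$. By a dimension count, its kernel consists exactly of the pencils $XL_\alpha$. So (6) is surjective on this block if and only if

$$\mathcal P_\alpha^{\,n-p}\to\mathcal P_{\alpha+1}^{\,k},\qquad y\mapsto\Delta y \tag{7}$$

is surjective. If $r\le p$, then $n-p\le k$, and the domain is too small.

If $r>p$, then $\Delta$ is a direct sum of $r-p$ blocks $L_\beta$, and the largest $\beta$ is $\lceil k/(r-p)\rceil$. For one such block, the dimension of the domain in (7) minus that of the target is

$$(\alpha+1)(\beta+1)-(\alpha+2)\beta=\alpha-\beta+1.$$

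The kernel consists of the multiples of $(1,s,\dots,s^\beta)^T$ by polynomials of degree at most $\alpha-\beta$. Its dimension is $\max(0,\alpha-\beta+1)$. The block is therefore surjective exactly when $\beta\le\alpha+1$. Requiring this for all pairs of blocks gives (3). ∎

### A.3 Proof of Theorem 3

**Step 1: invariant subspaces.** We use the classical correspondence between Riccati equations and invariant graph subspaces. Given $M\in\mathbb Q^{2k\times2k}$, put

$$B=\begin{pmatrix}I_k\\0\end{pmatrix},\qquad C=(0,\,I_k),\qquad A=(I-BC)M,\qquad \hat\Sigma=(0,I_k,I_k).$$

The last three equations of (1) say that $V=\binom{X}{I}$ and $Z^T=(I,\,I-X)$ for some $X$. The first becomes

$$(I,\,-X)\,M\begin{pmatrix}X\\I\end{pmatrix}=0.$$

So the pair is projectable exactly when $M$ has an invariant subspace on which $C$ is bijective.

The pair is admissible whenever $(M,B,C)$ is minimal. Controllability is preserved because $A=M-B(CM)$. For observability, $CB=0$ gives $M=(I+BC)A$, so an eigenvector of $A$ in $\ker C$ is also an eigenvector of $M$.

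**Step 2: encoding a matching.** In three-dimensional matching we are given three disjoint sets of size $h$ and a list of triples, each with one element from each set. Deciding whether $h$ of the triples are pairwise disjoint is NP-complete (Karp, 1972). We may assume that every element occurs in some triple. We list each triple twice, so that the length $\ell$ of the list is at least $2h$. Put

$$w=3\ell-6h+1,\qquad k=3h+w,\qquad\text{so that}\quad 2k=3\ell+w+1.$$

Take a basis of $\mathbb F^{2k}$ consisting of vectors $v_{j1},v_{j2},v_{j3}$ for $1\le j\le\ell$, and vectors $f_0,\dots,f_w$. Let $(v_{j1},v_{j2},v_{j3})$ be a Jordan chain of $M$ with eigenvalue $j$ and eigenvector $v_{j1}$. Let $Mf_i=(\ell+1+i)f_i$.

Define $C$ with values in $\mathbb F^{3h}\oplus\mathbb F^w$ as follows. It sends $v_{ji}$ to the unit vector of the $i$-th element of triple $j$. It sends $f_1,\dots,f_w$ to the unit vectors of $\mathbb F^w$, and $f_0$ to their sum. This map is surjective. A rational change of basis, computable in polynomial time, brings it to $(0,I_k)$, and then $\operatorname{colsp}B=\ker C$.

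The system $(M,B,C)$ is minimal. No right eigenvector lies in $\ker C$. The left eigenvectors are multiples of the coordinate functionals of the $v_{j3}$ and the $f_i$. None of them vanishes on $\ker C$, which contains $f_0-f_1-\dots-f_w$ and each $v_{j3}-v_{j'3}$, where $j'$ is the duplicate of $j$.

**Step 3: equivalence.** The Jordan blocks have distinct eigenvalues. Every invariant subspace is therefore spanned by an initial segment of each chain, together with some of the $f_i$. The map $C$ is bijective on it exactly when it contains $w$ of the $f_i$ and the segments cover each of the $3h$ elements once.

Elements of the third set are covered only by complete chains. Such a cover thus contains $h$ complete chains, whose triples are pairwise disjoint. Conversely, $h$ disjoint triples and $f_1,\dots,f_w$ give a subspace of the required kind. The pair is therefore projectable if and only if a matching exists. ∎
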